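# TWO DIMENSION THRESHOLDS FOR REFERENCE SELECTION BY MAXIMAL MARGINAL RELEVANCE ON LARGE POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reference-conditioned anomaly detectors compare a query with $K$ images taken from a pool of $N$ normal ones. GRef chooses these images by shortlisting $M$ candidates with cosine similarity and then applying maximal marginal relevance (MMR). We determine how much descriptor dimension this rule can save over plain similarity retrieval, under the best possible encoder. Throughout, $K$ is fixed, $N$ is large, and selections must be free of ties. Similarity retrieval needs dimension $2K$ to reach even a constant fraction of the $K$-subsets of the pool. For any MMR weight strictly between 0 and 1, and $M$ proportional to $N$, we construct descriptors that reach a constant fraction in dimension $\lceil K/2\rceil+3$. We prove that no encoder does so in dimension $\lceil K/2\rceil-2$. This fourfold saving does not extend to all subsets. For every shortlist size and weight, dimension $2K-19$ leaves a constant fraction unreachable, while dimension $2K+1$ reaches every subset. The fractions depend on $K$, and both thresholds are determined up to absolute additive constants.

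## 1 INTRODUCTION

An inspection system that meets a new product can avoid retraining by comparing each query with a few verified normal images. Different queries need different references. The detector is therefore limited by which subsets of the normal pool its selector can return.

GRef (Anonymous, 2027) embeds all images with one encoder, keeps the $M$ nearest candidates, and picks $K$ of them by MMR (Carbonell & Goldstein, 1998). Each pick is rewarded for resembling the query and penalized for resembling its nearest earlier pick. The authors report gains over similarity retrieval and prove a generalization bound in terms of selection margins. They suggest joint training of the encoder and detector as the next step. This raises the question of how large the advantage of the penalty could become under any encoder.

For similarity retrieval, the corresponding limit is known. In dimension $d$, it returns $O(N^{\lfloor d/2\rfloor})$ different $K$-subsets (Clarkson & Shor, 1989), and dimension $2K$ is enough to return all of them (Wang et al., 2026). The counting bound uses the fact that each output is cut off by a hyperplane. An MMR output need not be, because the scores change after every pick.

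We give the limits for MMR. The results concern tie-free selections, fixed $K$, and large $N$.

- We construct descriptors in dimension $\lceil K/2\rceil+3$ for which MMR, with any weight $0<\lambda<1$, returns $\lfloor M/K\rfloor^K$ different sets. This is a constant fraction of all $K$-subsets when $M$ is proportional to $N$.
- We prove that this dimension is within four of the smallest possible.
- We prove that reaching all subsets, or a fraction tending to one, requires dimension at least $2K-18$, for every $M$ and $\lambda$.

Table 1: Smallest descriptor dimension for fixed $K$ and $N\to\infty$. The first row is known.

| Selector | A constant fraction of subsets | Every subset |
|---|---|---|
| Similarity retrieval | $2K$ | $2K$ |
| Shortlist and MMR, $0<\lambda<1$ | $\lceil K/2\rceil-1$ to $\lceil K/2\rceil+3$, for $M=\Theta(N)$ | $2K-18$ to $2K+1$, for any $M$ |

## 2 RELATED WORK

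**Dimension Limits of Retrieval** Weller et al. (2026) relate embedding dimension to the subsets that top-$K$ retrieval can return. Wang et al. (2026) show that returning all subsets of size at most $K$ by inner products takes exactly $\min\{2K,N-1\}$ dimensions, using neighborly polytopes (Gale, 1963). Their result and the bound of Clarkson & Shor (1989) are the closest to ours. Bangachev et al. (2026) determine the dimension needed for margins of optimal order. All of these results score candidates independently. Other work gains expressive power through multi-vector representations (Jayaram, 2026) or autoregressive rankers (Rozonoyer et al., 2026). We keep one vector per image and study a greedy selection rule.

**Diversity-Aware Selection** Diversification has been studied as an optimization problem for a given embedding (Borodin et al., 2012; Lu & Sidiropoulos, 2026). The GRef analysis controls estimation error and leaves open how small the empirical error can be. We know of no earlier determination of the dimension that MMR needs.

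Our construction borrows residual coding from multistage vector quantization (Juang & Gray, 1982) and uses a farthest-first ordering (Gonzalez, 1985). Our main lower bound uses a theorem of Pór (2018) on rapidly growing subsequences, developed to prove a conjecture of Bukh et al. (2017). The ideas of tracking dominant terms and of making growth comparisons uniform by Ramsey's theorem also appear in Pór's paper.

## 3 METHOD

We begin with the selection rule and the quantity to be bounded.

**Definition 1 (Selectable reference sets).** *Let $2\le K<M\le N$, $d\ge2$, and $\lambda\in(0,1]$. The pool has unit descriptors $z_1,\dots,z_N\in\mathbb R^d$. For a unit query descriptor $q$, the shortlist consists of the $M$ indices with the largest values of $\langle q,z_i\rangle$. Starting from $A=\varnothing$, the selector performs $K$ steps. Each step adds the shortlisted index $i\notin A$ that maximizes*

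$$F(i\mid A)=\lambda\langle q,z_i\rangle-(1-\lambda)\max_{j\in A}\langle z_j,z_i\rangle, \tag{1}$$

*where the maximum over the empty set is zero. A run is strict if there is no tie at the shortlist boundary or for any pick. A set is selectable if it is the output of a strict run for some $q$. Let $\mathrm{Sel}_d=\mathrm{Sel}_d(K,M,N,\lambda)$ be the largest number of selectable sets over all choices of pool descriptors.*

This is the GRef selector. Its similarities are $(1+\cos)/2$, which halves every score gap and changes no decision. Its selection margin is the smallest of these halved gaps, so a run is strict exactly when the margin is positive. We also allow $M=N$, which removes the shortlist. The case $\lambda=1$ is similarity retrieval.

The nearest earlier pick in (1) will be called the *parent* of $i$. Since the descriptors are arbitrary, upper bounds on $\mathrm{Sel}_d$ apply to every architecture and training procedure. We ask two questions.

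**Q1** Which dimensions allow a constant fraction of the $K$-subsets to be selectable?

**Q2** Which dimensions allow all of them to be selectable?

### 3.1 Reaching a Constant Fraction of Reference Sets

For a candidate with parent $y$, the score in (1) equals $\langle\lambda q-(1-\lambda)z_y,z_i\rangle$. The selector thus subtracts an earlier pick from the query, and one coordinate can identify two references. Its coarse value identifies the first. The remainder after subtraction identifies the second.

**Theorem 1 (Two references per coordinate).** *Let $0<\lambda<1$ and $d\ge\lceil K/2\rceil+3$. Let $X_1,\dots,X_K$ be disjoint groups of $\lfloor M/K\rfloor$ pool indices each. There are descriptors for which every set with one member from each group is selectable, with margin at least $c_{K,\lambda}N^{-8}$ for a constant $c_{K,\lambda}>0$. In particular, $\mathrm{Sel}_d\ge\lfloor M/K\rfloor^K$.*

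Only one earlier pick is subtracted at a time, and this prevents any further gain in the leading constant.

**Theorem 2 (Two per coordinate is optimal).** *Fix $K$ and $d\le\lceil K/2\rceil-2$. Then $\mathrm{Sel}_d=o(N^K)$ as $N\to\infty$, uniformly in $M$ and $\lambda$.*

Appendices A and B contain the proofs.

### 3.2 Reaching Every Reference Set

The construction needs references that come in designated pairs of groups. A selector that reaches every subset must also handle the least favorable part of its pool. There, almost every pick costs two dimensions.

**Theorem 3 (The $2K$ barrier survives MMR).** *For each $K$ there are $N_0$ and $\eta_K>0$ with the following property. If $N\ge N_0$ and $d\le2K-19$, then for every $M$ and $\lambda$,*

$$\mathrm{Sel}_d\le(1-\eta_K)\binom NK .$$

**Proposition 1 (Matching constructions).** *We have $\mathrm{Sel}_{2K+1}=\binom NK$ for every $M$ and $\lambda$. If $M=N$ and $0<\lambda<1$, then $\mathrm{Sel}_{2K-1}=\binom NK$.*

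Appendices C and D contain the proofs. The first half of the proposition adapts the classical neighborly construction. Two consequences follow.

- On large pools, tuning the encoder, shortlist, and weight together saves at most 18 dimensions when every subset is needed.
- Some additive loss in Theorem 3 is unavoidable, since MMR can succeed strictly below $2K$.

## 4 CONSEQUENCES FOR ANOMALY DETECTION

**Setup.** Let the $N$ references show $N$ different textures. A query shows a set $S$ of $K$ of these textures on $K$ regions of equal area, and it is labeled normal. The detector flags a region exactly when no selected reference has its texture. Its pixel-averaged $\ell_1$ loss is zero if $S$ is selected, and at least $1/K$ otherwise. An encoder is any map from images to unit vectors.

The *assembly task* has one query for each way of choosing a texture from each of $X_1,\dots,X_K$. The *unrestricted task* has one query for every $K$-subset. On either task, consider $\widehat R+\widehat p(\gamma)$, the first two terms of the GRef bound. Here $\widehat R$ is the mean loss and $\widehat p(\gamma)$ is the fraction of queries with margin at most $\gamma>0$.

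**Corollary 1.** *Fix $K$ and $0<\lambda<1$, and let $N\to\infty$.*

*(a) Consider the assembly task with $M=\Theta(N)$. Some encoder of dimension $\lceil K/2\rceil+3$ has $\widehat R+\widehat p(\gamma)=0$ for all $\gamma<c_{K,\lambda}N^{-8}$. Every encoder of dimension at most $\lceil K/2\rceil-2$ has $\widehat R+\widehat p(\gamma)\ge(1-o(1))/K$ for all $\gamma$. Similarity retrieval obeys the same lower bound in every dimension below $2K$.*

*(b) On the unrestricted task, every encoder of dimension at most $2K-19$ has $\widehat R+\widehat p(\gamma)\ge\eta_K/K$, for all $M$, all $\gamma$, and $N\ge N_0$.*

**Proof:** A query whose set is not selectable has loss at least $1/K$ or margin zero. The assembly task has $\Theta(N^K)$ queries. Apply Theorems 1–3 and the $O(N^{\lfloor d/2\rfloor})$ bound of Clarkson & Shor (1989). Q.E.D.

**Default budgets.** GRef uses $K=8$, $M=32$, and $\lambda=0.7$. For these values, Theorem 1 reaches all $4^8=65{,}536$ assemblies in dimension seven. Similarity retrieval cannot do so. Even choosing between two references in each group would require eight linear forms on $\mathbb R^7$ to take every sign pattern.

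## 5 CONCLUSION AND LIMITATIONS

With a shortlist proportional to a large pool, MMR reaches a constant fraction of reference sets in about a quarter of the dimension needed by similarity retrieval. No encoder improves on this factor. When every set is needed, the saving is bounded by an absolute constant.

These are statements about exact selection by arbitrary encoders. They do not show that training finds our descriptors, and the lower bounds do not restrict descriptors of dimension well above $2K$. For $M=\Theta(N)$, the fraction in Theorem 1 is about $(M/N)^K K!/K^K$, which is exponentially small in $K$. The lower bounds need very large pools, and our $\eta_K$ is tiny. Theorem 3 has content only for $K\ge11$. The exact additive constants remain open.

## REFERENCES

Anonymous. GRef: Graph-guided reference selection for generalizable industrial anomaly detection. Submission to *ICLR*, 2027.

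K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

A. Borodin, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. In *PODS*, 2012.

B. Bukh, P.-S. Loh, and G. Nivasch. Classifying unavoidable Tverberg partitions. *Journal of Computational Geometry*, 8(1), 2017.

J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. In *SIGIR*, 1998.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2, 1964.

D. Gale. Neighborly and cyclic polytopes. In *Proceedings of Symposia in Pure Mathematics*, volume 7, 1963.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

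R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

B.-H. Juang and A. H. Gray. Multiple stage vector quantization for speech coding. In *ICASSP*, 1982.

Q. Lu and N. D. Sidiropoulos. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554, 2026.

A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197, 2018.

B. Rozonoyer et al. Autoregressive ranking: Bridging the gap between dual and cross encoders. arXiv:2601.05588, 2026.

Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. In *ICML*, 2026. arXiv:2601.20844.

O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. In *ICLR*, 2026.

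## A PROOF OF THEOREM 1

Each group is placed near its own center on a circle. The centers fix the order of the groups and their parents. Small displacements then determine the pick within each group.

Put $n=\lfloor M/K\rfloor$, $J=\lceil K/2\rceil$, and $\rho=\lambda/(1-\lambda)$. We divide all scores by $1-\lambda$. Implicit constants depend only on $K$ and $\lambda$. It suffices to treat $d=J+3$.

**Centers.** Let $\mu_k\in\mathbb R^2$ be the unit vector at angle $\vartheta_k$, where

$$\vartheta_1=0,\qquad \vartheta_k=3^{-k}\ \ (2\le k\le J),\qquad \vartheta_{J+j}=\vartheta_j-3^{-(J+j)}\ \ (1\le j\le K-J).$$

Set $\pi(k)=1$ for $2\le k\le J$, and $\pi(J+j)=j$. For each $k\ge2$, two facts hold.

1. The unique nearest earlier center to $\mu_k$ is $\mu_{\pi(k)}$, at angular distance $3^{-k}$. This is immediate for $k\le J$. For $k>J$, it holds because the first $J$ angles are at least $3^{-J}$ apart.
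2. Every $\mu_l$ with $l>k$ is at angular distance less than $3^{-k}$ from $\{\mu_1,\dots,\mu_{k-1}\}$. Use $\mu_j$ if $l=J+j$ with $j<k$, and use $\mu_1$ otherwise.

**Descriptors.** Complete $\mathbb R^2$ with orthonormal vectors $e_0,\dots,e_J$. For $k\le J$, label $X_k$ by the values $v\in\{1/n,\dots,n/n\}$ and set $s(k)=k$. For $k=J+j$, label $X_k$ by $v\in\{1/(3n^2),\dots,n/(3n^2)\}$ and set $s(k)=j$.

Let $\omega_1=0$, and let $\omega_k=\langle\mu_k,\mu_{\pi(k)}\rangle\in[0,1]$ for $k\ge2$. The member of $X_k$ labeled $v$ receives

$$z=\sqrt{1-\varepsilon^2v^2-\varepsilon^4b^2}\;\mu_k+\varepsilon v\,e_{s(k)}+\varepsilon^2b\,e_0,
\qquad \rho b=2\cdot\mathbf 1\{k=1\}-\tfrac12(1+\omega_k)v^2 .$$

Items outside the groups use the same formula for $z$, with center $\mu_1$ and $v=0$. Their values of $\rho b$ lie in $[-3,-2]$ and are at least $1/N$ apart.

**Query.** Let $v_1,\dots,v_K$ label the target set. Put $\theta_j=v_j+v_{J+j}\in(0,4/3]$, omitting the second term if $J+j>K$. Let $q$ be the normalization of $e_0+(\varepsilon/\rho)\sum_j\theta_je_j$. Then

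$$\rho\langle q,z\rangle=\varepsilon^2(\theta_{s(k)}v+\rho b)(1+O(\varepsilon^2)), \tag{2}$$

and the last factor is the same for all items.

**The run.** The quantity $\theta_{s(k)}v+\rho b$ is at least $-1$ on the groups and at most $-2$ elsewhere. Since $Kn\le M$, the shortlist contains every group. Its boundary gap, if $M<N$, is $\Omega(\varepsilon^2/N)$.

The same quantity is at least $2$ for the target in $X_1$, and at most $\theta_{s(k)}^2/2\le8/9$ on the other groups. The first pick is therefore in $X_1$.

Suppose $k\ge2$ and the first $k-1$ targets have been picked. Each descriptor is within $O(\varepsilon)$ of its center, and relevance is $O(\varepsilon^2)$. By the two facts above, the next pick is in $X_k$, and every member of $X_k$ has the target in $X_{\pi(k)}$ as its parent. Its penalty is

$$\omega_k\Big(1-\tfrac{\varepsilon^2}2\big(v^2+v_{\pi(k)}^2\big)\Big)+\varepsilon^2v\,v_{\pi(k)}\mathbf 1\{k>J\}+O(\varepsilon^4).$$

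Subtract this from (2). For every $k$, including $k=1$, the score within $X_k$ becomes

$$\text{constant}-\tfrac{\varepsilon^2}2(v-r_k)^2+O(\varepsilon^4),$$

where $r_k=\theta_k$ for $k\le J$, and $r_{J+j}=\theta_j-v_j=v_{J+j}$.

For $k\le J$, we have $|r_k-v_k|\le1/(3n)$. In both cases, the quadratic term favors $v_k$ over every other label by at least $\varepsilon^2/(18n^4)$. Take $\varepsilon$ to be a sufficiently small constant times $n^{-2}$. Every pick is then correct, and every gap is $\Omega(N^{-8})$. Q.E.D.

## B PROOF OF THEOREM 2

We find many runs that differ by independent binary choices. After the parents are fixed, half of these choices are each decided by one hyperplane. We use two published facts.

- For fixed $K,n$, and $\delta>0$, and for large $N$, every subset of $[N]^K$ of density at least $\delta$ contains a product of $K$ sets of size $n$ (Erdős, 1964).
- Color the products $Y_1\times\dots\times Y_K$ of two-element subsets of $[n]$ with a fixed number of colors. For large $n$, there are three-element sets $Z_k$ such that all products with $Y_k\subset Z_k$ have the same color (the product Ramsey theorem; Graham et al., 1990).

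Suppose that $\delta N^K$ sets are selectable, with $N$ large in terms of $K$ and $\delta$. Fix a strict run for each set. Record its query $q$ and a threshold $\tau$ that strictly separates the shortlisted values of $\langle q,z_i\rangle$ from the others. Take $\tau=-2$ if $M=N$. Also record the sequence of picks and, for $k\ge2$, a position $\pi(k)<k$ that holds a parent of pick $k$.

At least a $1/(K-1)!$ fraction of these sequences share one map $\pi$. By the first fact, they contain a large product. Its factors are disjoint, since no run repeats a pick.

Color each subproduct $\prod_k\{a_k,b_k\}$, with $a_k<b_k$, by a table of bits. For each corner and each $k$, the bit records whether the unchosen member of $\{a_k,b_k\}$ is shortlisted in that corner's run. Apply the second fact.

In the common table, the bit for coordinate $k$ does not depend on the choice in any coordinate $l\ne k$. Indeed, the middle element of $Z_l$ is the upper member of one pair and the lower member of another. The two corresponding entries describe the same item in the same run. Fix one subproduct with this table.

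The edges $\{k,\pi(k)\}$ form a tree, so they have an independent set $I$ with $|I|\ge\lceil K/2\rceil$. Fix all choices outside $I$. For $k\in I$ with $k\ge2$, the item $y_k$ in position $\pi(k)$ is now fixed. After any of the remaining prefixes, it is a parent of both $a_k$ and $b_k$, because both continuations belong to the product. For $k=1$, interpret $z_{y_k}$ as zero.

For $k\in I$, use the first applicable line to define

$$H_k(q,\tau)=\begin{cases}
\tau-\langle q,z_{b_k}\rangle & \text{if } b_k \text{ is not shortlisted when } a_k \text{ is picked},\\
\langle q,z_{a_k}\rangle-\tau & \text{if } a_k \text{ is not shortlisted when } b_k \text{ is picked},\\
\langle\lambda q-(1-\lambda)z_{y_k},\,z_{a_k}-z_{b_k}\rangle & \text{otherwise.}
\end{cases}$$

In each case, $H_k>0$ when $a_k$ is picked and $H_k<0$ when $b_k$ is picked. These affine functions on $\mathbb R^{d+1}$ therefore take all $2^{|I|}$ strict sign patterns.

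If $|I|>d+1$, some nontrivial combination $\sum_k\xi_kH_k$ is constant. It is positive on a pattern agreeing with the signs of the $\xi_k$ and negative on the opposite pattern, which is impossible. Hence $d\ge\lceil K/2\rceil-1$. The required size of $N$ did not depend on $M$ or $\lambda$. Q.E.D.

## C PROOF OF THEOREM 3

We first extract a nearly collinear subpool on which affine functions obey a rule of signs. We then show that almost every pick is a local maximum along this subpool. The function being maximized changes with the parent, so the main task is to show that this change helps only a bounded number of picks. Each remaining pick uses two basis functions.

### C.1 Rapidly Growing Bases

A sequence is *$Q$-fast* if it is positive and each entry exceeds $Q$ times the previous one. Positive functions $u_1,\dots,u_r$ on an integer interval form a *$Q$-scale* if every ratio $u_{m+1}/u_m$ is $Q$-fast.

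For $g=\sum_m g_mu_m$, call $|g_m|u_m(t)$ its $m$th *term*, and let $T_g(t)$ be its largest term. An index is *leading* at $t$ if its term is at least $T_g(t)/(2r)$.

**Lemma 1 (Leading indices).** *Suppose $Q>4r^2$ and some $g_m$ is nonzero.*

*(a) If $m$ is leading at $s$ and $m'$ is leading at $t>s$, then $m\le m'$.*

*(b) If $g(t)>-T_g(t)/2$, some leading index at $t$ has a positive coefficient. If $g(t)<T_g(t)/2$, some leading index has a negative coefficient.*

*(c) At all but at most $r^2$ positions there is a single leading index $m$. There, $g(t)/(g_mu_m(t))\in[1/2,3/2]$.*

**Proof:** If $m>m'$ in (a), the ratio of their terms is at least $1/(2r)$ at $s$ and at most $2r$ at $t$. Yet it grows by more than $Q$, a contradiction.

The nonleading terms sum to less than $T_g(t)/2$. This gives (b) and the estimate in (c). By (a), any two distinct indices are both leading at no more than one position. Q.E.D.

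In particular, a scale on more than $r^2$ positions is linearly independent. Also, every sufficiently long interval has a long subinterval on which $g$ has one fixed leading index.

### C.2 A Regular Subpool

We use Theorem 1.3 of Pór (2018), in the following form. For every $r\ge2$, $n$, and $Q>1$, a sufficiently long sequence in $\mathbb R^r$ with every $r$ vectors linearly independent has a subsequence of length $n$ on which some basis of linear functionals is a $Q$-scale.

**Lemma 2 (Regular subpool).** *Let $d\ge2$, $n>d^2+1$, and $Q>4(d+1)^2$. There is $N_0$ with the following property. Any $N_0$ unit vectors in $\mathbb R^d$, every $d+1$ of them affinely independent, contain points $z_0,\dots,z_n$ satisfying (i)–(iii) for some unit vector $e$. Write $x_t=\langle e,z_t-z_0\rangle$.*

*(i) The sequence $x_1,\dots,x_n$ is $Q$-fast, and $\|z_j-z_i-(x_j-x_i)e\|\le(x_j-x_i)/Q$ for $i<j$.*

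*(ii) For an affine function $g$, define its slope by*

$$g'(t)=\frac{g(z_{t+1})-g(z_t)}{x_{t+1}-x_t},\qquad 1\le t<n .$$

*The space of slopes has a basis $u_1,\dots,u_d$ that is a $Q$-scale. It includes $u_\alpha=1$ and $u_\beta=-\langle z_0,\cdot\rangle'$, with $\alpha\ne\beta$.*

*(iii) For each $m$, the inequality $u_m(t)/u_m(s)>x_{y'}/x_y$ holds either for all choices of $1\le y'<y<s$ and $s+1<t<n$, or for none.*

**Proof:** Each step extracts a subsequence whose length tends to infinity with the length of its input. Put $Q'=1000Q$.

Order the points and partition the sphere into finitely many cells of diameter at most $1/(2Q)$. Color each pair $i<j$ by the cell containing the direction of $z_j-z_i$. Ramsey's theorem gives a subsequence of one color. Taking $e$ in that cell gives the norm inequality in (i).

Next color triples $i<j<k$ according to whether $x_k-x_j\ge x_j-x_i$. On a monochromatic subsequence this inequality always holds, after reversing the order and negating $e$ if necessary. Call its first point $z_0$. Then $x_{t+1}\ge2x_t$, and thinning makes $x_1,x_2,\dots$ a $Q'$-fast sequence. We keep $z_0$ fixed from now on.

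Apply Pór's theorem to $(1,z_t)$ for $t\ge1$. It gives a basis of the $d+1$ affine functions that is a $Q'$-scale on a subsequence. Consider the three affine functions

$$1,\qquad x(z)=\langle e,z-z_0\rangle,\qquad h(z)=1-\langle z_0,z\rangle .$$

They are positive there, and $h(z_t)=\|z_t-z_0\|^2/2\in[x_t^2/2,\,x_t^2]$. By Lemma 1, on a long subinterval each lies between $1/2$ and $3/2$ times a positive multiple of one basis function.

These three basis functions are distinct. Otherwise two of $1,x,h$ would have a ratio varying by at most a factor of 9, whereas their ratios change by at least $Q'/2$ per step. Replace the three basis functions by $1,x,h$. The result is a $(Q'/9)$-scale, and hence still a basis.

Since this scale contains $1$, every other member $f$ is either $(Q'/9)$-fast or has a $(Q'/9)$-fast reciprocal. In the first case, $|f(z_{t+1})-f(z_t)|$ lies between half and all of $f(z_{t+1})$. In the second, it lies between half and all of $f(z_t)$. The $d$ functions $|f'|$ therefore form a $(Q'/36)$-scale. Each slope has constant sign, so (ii) follows. The same argument applies on every further subsequence.

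Finally, the inequality in (iii) depends on six points: two that supply $x_{y'}$ and $x_y$, and two pairs that supply the difference quotients. Color increasing six-tuples by the $d$ resulting truth values and apply Ramsey's theorem. Q.E.D.

### C.3 From Selections to Local Maxima

Fix one strict run for each selectable set. These finitely many runs are unchanged by small perturbations. We may therefore assume that $\lambda<1$ and that every $d+1$ descriptors are affinely independent.

Take a regular subpool with $n=2d^2+10K+20$, and use its indices from now on. Set

$$S=\{d^2+10k:1\le k\le K\}.$$

We assume that $S$ is selected from the full pool by a strict run with query $q$, and prove that $d\ge2K-18$.

Call $t$ *interior* if $d^2+2\le t\le n-d^2-2$. All positions within five of $S$ are interior. Below, $o(1)$ tends to zero as $Q\to\infty$ at a rate depending only on $d$. The symbol $\lesssim$ hides a factor depending only on $d$, and $a\ll b$ means $a=o(1)b$. A sufficiently large fixed $Q$ makes all of the resulting comparisons valid.

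By (i), $\|z_i-z_j\|=(1+o(1))x_{\max(i,j)}$ for $i\ne j$. This determines the parents.

**Parent rule.** *For nonempty $A\subset S$ and $t\notin A$, the nearest member of $A$ is the largest one below $t$ if there is one, and the smallest member of $A$ otherwise.*

To check this, take $j<j'$ and use the identity for unit vectors

$$2\langle z_{j'}-z_j,z_t\rangle=\langle z_{j'}-z_j,\,(z_t-z_j)+(z_t-z_{j'})\rangle .$$

By (i), it is positive for $t>j'$ and negative for $t<j$. For $j<t<j'$, the distance estimate shows that $j$ is nearer.

Put $p(z)=\frac{\lambda}{1-\lambda}\langle q,z\rangle$, $P=p'$, and $\kappa_y=\langle z_y,\cdot\rangle'$.

**Lemma 3 (Local conditions).** *After at most two picks are discarded, $S$ splits into inner and outer picks, with every inner index below every outer index. An outer pick $s$ satisfies*

$$P(s-1)>0>P(s). \tag{3}$$

*An inner pick $s$ has a parent $y$ and satisfies*

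$$P(s-1)>\kappa_y(s-1),\qquad P(s)<\kappa_y(s). \tag{4}$$

**Proof:** Let $t^*$ be the largest shortlisted index in $\{1,\dots,n\}\setminus S$, or $0$ if there is none. Discard the pick adjacent to $t^*$, if one exists.

Call the picks $s>t^*+1$ outer. Neither neighbor of such a pick is shortlisted, which gives (3).

Among the picks $s<t^*-1$, discard the one made first and call the others inner. When an inner pick $s$ is made, the current set $A$ contains an index below $t^*$. Hence

$$\operatorname{dist}(s\pm1,A)\le(1+o(1))x_{t^*-1}<\operatorname{dist}(t^*,A),$$

where distances are between descriptors. Moreover,

$$F(t\mid A)/(1-\lambda)=p(z_t)+\tfrac12\operatorname{dist}(t,A)^2-1 .$$

A shortlisted neighbor of $s$ scores below $s$, because $s$ wins. A neighbor outside the shortlist has smaller relevance and smaller distance than $t^*$. It therefore scores below $t^*$, and so below $s$. By the parent rule, $s-1$, $s$, and $s+1$ have the same parent. This gives (4). Q.E.D.

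### C.4 Replacing Parents by Constant Levels

We now express (4) through a single function. For $0\le y'<y\le n$, property (i) shows that

$$g=\kappa_y-\kappa_{y'}-(x_y-x_{y'})$$

has magnitude $o(x_y)$ at every position. By Lemma 1(c), $T_g=o(x_y)$ at some position on each side of the interior. Every $u_m$ is monotone, because the scale contains $1$. Thus $T_g=o(x_y)$ throughout the interior.

Write $\kappa_y=\kappa_0+c_y+R_y$, where $c_y$ is constant and $R_y$ has no $u_\alpha$ term. Then $c_0=0$ and $R_0=0$. For $y'<y$, on the interior,

$$c_y-c_{y'}=(1+o(1))x_y,\qquad T_{R_y-R_{y'}}=o(c_y-c_{y'}). \tag{5}$$

Let $c$ be the coefficient of $u_\alpha$ in $P$. Define the *level* $L_y=c_y-c$, which increases with $y$. Choose $y_0\in\{0,\dots,n\}$ to minimize $|L_y|$. Then

$$|c_y-c_{y_0}|\le2|L_y|\qquad\text{for all } y. \tag{6}$$

Set

$$\varphi=P-c-\kappa_0-R_{y_0}.$$

Since $\kappa_0=-u_\beta$, this function has no $u_\alpha$ term. By (5) and (6), $P-\kappa_y=\varphi-(1+o(1))L_y$ on the interior. An inner pick $s$ with parent $y$ therefore satisfies

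$$\varphi(s-1)>(1+o(1))L_y,\qquad \varphi(s)<(1+o(1))L_y. \tag{7}$$

If there is any inner pick, (7) forces $\varphi\ne0$. Write $T=T_\varphi$. Each nonzero term of $\varphi$ either increases or decreases by a factor of more than $Q$ at every step.

Call an inner pick *negative* if $\varphi(s-1)\le-T(s-1)/2$, and *positive* if $\varphi(s)\ge T(s)/2$. These are the picks for which Lemma 1(b) does not supply both signs.

**Lemma 4 (Few exceptions).** *At most two inner picks are negative, and at most four are positive.*

**Proof:** *Negative picks.* For a negative pick $s$ with parent $y$, (7) gives

$$L_y<0,\qquad T(s-1)\lesssim|L_y|\lesssim T(s).$$

A largest term at $s$ must be increasing, since otherwise $T(s-1)\ge QT(s)$. If $\tilde s>s$ is another negative pick, with parent $\tilde y$, then

$$|L_{\tilde y}|\gtrsim T(\tilde s-1)\ge QT(s)\gtrsim Q|L_y| .$$

So the levels of distinct negative picks differ in magnitude by a factor $\gtrsim Q$.

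A negative level has $y\le y_0$, by the choice of $y_0$. For $y,y'<y_0$, (5) and (6) give $|L_y|\gtrsim x_{y_0}$ and $|L_y-L_{y'}|=o(x_{y_0})$. All these levels agree up to a factor $1+o(1)$. Thus at most one negative pick has its parent below $y_0$, and at most one has parent $y_0$.

*Positive picks.* For a positive pick $s$ with parent $y$, (7) gives

$$L_y>0,\qquad T(s)\lesssim L_y\lesssim T(s-1). \tag{8}$$

A largest term at $s-1$ must be decreasing. If $s<\tilde s$ are both positive, it follows that $T(s)\ge QT(\tilde s-1)$, and so $L_{\tilde y}\ll L_y$. Hence $\tilde y<y$, and (5) gives

$$L_y=(1+o(1))(c_y-c_{\tilde y})=(1+o(1))x_y. \tag{9}$$

Thus parents strictly decrease as the index of a positive pick increases. Equation (9) holds for every positive pick except possibly the largest.

At most one positive pick has a parent above itself. Suppose that $s<\tilde s$ both do. By the parent rule, $\tilde s$ was picked before $s$, and $y\le\tilde s<\tilde y$. This contradicts $\tilde y<y$.

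If there were five positive picks, three of them, $s_1<s_2<s_3$, would satisfy (9) and have parents $y_3<y_2<y_1<s_1$. Let $a(t)=|\varphi_m|u_m(t)$ be a largest term at $s_2-1$. By (8) and (9),

$$a(s_1)\lesssim x_{y_1},\qquad a(s_2-1)\gtrsim x_{y_2},\qquad a(s_3)\lesssim x_{y_3}.$$

This term decreases by more than $Q$ per step, so

$$\frac{u_m(s_2-2)}{u_m(s_1)}\gg\frac{x_{y_2}}{x_{y_1}},\qquad
\frac{u_m(s_3+1)}{u_m(s_2-1)}\ll\frac{x_{y_3}}{x_{y_2}} .$$

The inequality in Lemma 2(iii) then holds for one admissible tuple and fails for another, with the same $m$. This is a contradiction. Q.E.D.

### C.5 Completion of the Proof

Let $r_1$ count the inner picks that are neither negative nor positive, and let $r_2$ count the outer picks. By Lemmas 3 and 4,

$$r_1+r_2\ge K-8 .$$

For each of these $r_1$ inner picks, Lemma 1(b) gives a leading index of $\varphi$ with positive coefficient at $s-1$, and one with negative coefficient at $s$. In order of position, these indices are nondecreasing by Lemma 1(a), and their coefficients alternate in sign. They therefore form a set $B_1$ of $2r_1$ distinct indices, with $\alpha\notin B_1$. In the same way, (3) gives a set $B_2$ of $2r_2$ leading indices of $P$.

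We claim that $m\le m'$ whenever $m\in B_1\setminus\{\beta\}$ and $m'\in B_2\setminus\{\alpha,\beta\}$. Let $m$ be leading for $\varphi$ at $s$, and let $m'$ be leading for $P$ at $t>s$.

Outside the indices $\alpha$ and $\beta$, the coefficients of $P-\varphi$ are those of $R_{y_0}$. Equation (6) with $y=0$ gives $c_{y_0}\le2|c|\le2T_P(t)$. Hence (5) yields

$$|P_j-\varphi_j|\,u_j(t)=o(T_P(t))\qquad(j\ne\alpha,\beta). \tag{10}$$

In particular, $|\varphi_{m'}|u_{m'}(t)\gtrsim T_P(t)$. If $m>m'$, then because $m$ is leading at $s$,

$$|\varphi_m|u_m(t)\gtrsim Q\,|\varphi_{m'}|u_{m'}(t)\gtrsim Q\,T_P(t).$$

But (10) bounds the left side by $(1+o(1))T_P(t)$. This proves the claim.

After $\alpha$ and $\beta$ are removed, the two sets thus share at most one index. Therefore

$$(2r_1-1)+(2r_2-2)-1\le d-2,$$

which gives $d\ge2(r_1+r_2)-2\ge2K-18$.

For $d\le2K-19$, every $N_0$ pool items therefore contain a $K$-subset that is not selectable from the full pool. Taking the maximum over these values of $d$ makes $N_0$ depend only on $K$. Averaging over all $N_0$-element subpools shows that at least a fraction $\eta_K=1/\binom{N_0}{K}$ of the $K$-subsets are not selectable. Q.E.D.

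## D PROOF OF PROPOSITION 1

For $1\le r\le K$, take points on the trigonometric moment curve,

$$v_i=r^{-1/2}(\cos kt_i,\ \sin kt_i)_{k=1}^{r}\in\mathbb R^{2r},\qquad t_i=3^{i-N}/K .$$

They are unit vectors, and $\langle v_i,v_j\rangle$ strictly decreases with $|t_i-t_j|$.

For every ordered set $B$ of $r$ indices, some unit vector $u$ gives distinct values $\langle u,v_i\rangle$ and ranks $B$ first, in the prescribed order. Indeed, the trigonometric polynomial $-\prod_{b\in B}(1-\cos(t-t_b))$ has degree $r$. It vanishes on $B$ and is negative at the other points. Add a small interpolating trigonometric polynomial to order $B$, and a smaller generic one to remove ties. Its nonconstant coefficients give $u$ after normalization.

In both constructions, let $z_i=(\varepsilon v_i,\sqrt{1-\varepsilon^2})$ with $\varepsilon>0$ small. One value of $\varepsilon$ serves all of the finitely many target sets $S$.

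**Dimension $2K+1$.** Take $r=K$, $B=S$, and $q=(u,0)$. Relevance gaps have order $\varepsilon$, while the penalties at any one step differ by $O(\varepsilon^2)$. The run is strict and returns $S$.

**Dimension $2K-1$.** Take $r=K-1$ and $a=\min S$. Let $B=S\setminus\{a\}$, in decreasing order. Set

$$q=\big(\bar q,\sqrt{1-\|\bar q\|^2}\big),\qquad \bar q=\frac{1-\lambda}{\lambda}\,\varepsilon\,(v_a+\delta u).$$

For small $\delta>0$, the first pick is $a$. At later steps, up to a common positive factor and a common additive constant, the score of $i$ is

$$\delta\langle u,v_i\rangle+\langle v_a,v_i\rangle-\max_{j\in A}\langle v_j,v_i\rangle\ \le\ \delta\langle u,v_i\rangle .$$

Suppose that the picks so far are $a$ and an initial part of $B$, and let $i$ be the next member of $B$. Every $j\in A\setminus\{a\}$ has $t_j-t_i\ge2t_i>t_i-t_a$. So $a$ is the parent of $i$, and equality holds above. Every other unselected item has a smaller right-hand side. Thus $i$ wins strictly, and induction completes the run. Q.E.D.
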